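# The Price of Dropping Shadow Weights: A Three-Quarters Law for Tracking Quantization-Aware Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu, Li, Ma and Cui model quantization-aware training (QAT) as a random walk on quantized endpoints, and their algorithm QAR runs such a walk without shadow weights. We determine how closely any algorithm with limited shadow memory can follow the actual QAT trajectory. The setting is a normalized smooth loss, exact gradients, a unit time horizon, a non-saturated grid of spacing $s$, a stepsize at most $s$, and dimension at least $\log(1/s)$. An algorithm sees the loss only at its current endpoint, keeps $k$ auxiliary bits per weight, and has a free clock and random tape. Up to an additive $O(s)$, the optimal worst-case root-mean-square tracking error is $\Theta((2^{-k}s)^{3/4})$. Staying within a constant number of cells of QAT therefore takes $\frac13\log_2(1/s)+O(1)$ shadow bits per weight. The lower bound permits arbitrary coupling between coordinates and holds for strongly convex losses with condition number at most two. The upper bound comes from drawing QAR's routing variables without replacement. With no shadow bits, this gives error $O(s^{3/4})$, whereas QAR has worst-case error $\Omega(s^{1/2})$ for every amplifier.

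## 1 Introduction

Low-bit weights make large models cheaper to deploy, but training them usually requires a second, high-precision copy of the model. Given a loss $f$ and a quantizer $Q$, QAT stores a shadow weight $x_t$, deploys the endpoint $Q(x_t)$, and iterates

$$x_{t+1}=x_t-\eta\nabla f(Q(x_t)).\tag{1}$$

The extra storage records where $x_t$ lies inside its cell, which determines when the endpoint next moves.

Xu et al. (2026) replace this hidden position by a probabilistic model. In their simplified crossing law, coordinate $i$ jumps one cell with probability $\eta|\partial_if|/s$, where $s$ is the grid spacing. Their algorithm QAR samples such jumps directly, with probabilities reshaped by an *amplifier*. They test the law against aggregate one-step crossing rates and prove feasible-gradient bounds for QAR. This leaves a question about whole trajectories: **how accurately can endpoint dynamics reproduce QAT, and how much of the shadow weight must be kept to reproduce it to within a few cells?**

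**Existing Approaches.** Independent jumps accumulate variance, so a journey of $1/s$ cells ends about $s^{-1/2}$ cells off course. One can store $k$ more bits and round stochastically at resolution $\delta=2^{-k}s$. With time step $h$, the usual error estimate is $O(s+h+\delta/\sqrt h)$, which is $O(s+\delta^{2/3})$ at best. Correlated dithers also reduce accumulated rounding error (Wu, 2021; Khilar, 2026). In training, however, the signal being rounded depends on earlier rounding decisions. We know of no previous determination of the optimal tracking error. Appendix A discusses the closest work.

**Contribution.** We prove two matching results in the setting of Section 2, for dimension $d\ge\log(1/s)$.

First, every algorithm with $k$ auxiliary bits per weight has worst-case tracking error at least $c\delta^{3/4}-Cs$ (Theorem 3). The algorithm may pool its memory across coordinates, hide information in the low-order digits of its codes, and read all derivatives of the loss at its endpoint.

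Second, *reshuffled routing* attains error $C(s+\delta^{3/4})$ on every normalized smooth loss, convex or not (Theorem 4). For $k=0$, it is uniform QAR with a stepsize of order $s$ and with random numbers that are correlated over time. Thus the exponent $1/2$, which no amplifier improves, can be raised to $3/4$ and no further.

## 2 Preliminaries

We measure errors per coordinate, using $\langle x,y\rangle=\frac1d\sum_ix_iy_i$ and $\|x\|=\|x\|_2/\sqrt d$. Gradients and Hessians are the usual Euclidean ones. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\log$ is the natural logarithm.

Let $Q(x)_i=s\lfloor x_i/s+1/2\rfloor$. As in the simplified crossing law, there is no saturation; Remark 1 treats finite codebooks. Throughout,

$$0<\eta\le s\le\tfrac1{10},\qquad T=\lfloor1/\eta\rfloor,\qquad x_0=0,\qquad\delta=2^{-k}s,$$

where $k\ge0$ is an integer.

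**Assumption 1 (Normalized smoothness).** The loss satisfies $\|\nabla f(0)\|\le1$ and $\|\nabla f(x)-\nabla f(y)\|\le\|x-y\|$ for all $x,y$. We write $\mathcal F$ for this class.

A loss with smoothness constant $L$ and initial gradient size $U$ reduces to this case by measuring time in units of $1/L$ and length in units of $U/L$. Thus $1/s$ is, up to a constant, the number of cells that a typical weight can traverse.

**Model 1 (Endpoint algorithm with $k$ shadow bits).** The state is $(q_t,m_t)\in s\mathbb Z^d\times\{0,1\}^{kd}$, with $q_0=0$ and $m_0$ fixed. It evolves by

$$(q_{t+1},m_{t+1})=\Phi_t\big(q_t,m_t,\mathcal O_f(q_t),\omega\big).$$

The maps $\Phi_t$ are measurable and otherwise arbitrary. The oracle $\mathcal O_f(q)$ returns the value and all existing derivatives of $f$ at $q$. The random tape $\omega$ is read-only and independent of $f$.

Only memory that depends on $f$ and persists between steps is charged. The *tracking error* relative to QAT (1) is

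$$\mathcal E(f)=\Big(\mathbb E\max_{t\le T}\|q_t-Q(x_t)\|^2\Big)^{1/2}.$$

Let $\mathcal E_k^*$ be the infimum of $\sup_{f\in\mathcal F}\mathcal E(f)$ over all algorithms in Model 1. Both of our bounds use the following standard comparison.

**Lemma 1 (QAT follows the gradient flow).** *Let $f\in\mathcal F$, and let $\dot X=-\nabla f(X)$ with $X(0)=0$. Then $X$ and $\dot X$ are $C$-Lipschitz on $[0,4]$, and*

$$\max_{t\le T}\|Q(x_t)-X(\eta t)\|\le Cs.$$

See Appendix B for the proof.

## 3 Limits of Endpoint Dynamics

QAR forms a route $u=\nabla f(q)$ or $u=\operatorname{sign}(\nabla f(q))$. Using fresh randomness, it moves coordinate $i$ one cell in direction $-\operatorname{sign}(u_i)$. Away from saturation, the probability of this move is a function of $(\eta,u,s)$ specified by the amplifier.

**Proposition 2 (Square-root barrier for QAR).** *For $f(x)=-\frac12\sum_ix_i$, QAR with either route and any amplifier has $\mathcal E(f)\ge\sqrt s/5$.*

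The proof, in Appendix B, relies on independence across steps. The next bound applies to every way of using the available memory.

**Theorem 3 (Tracking lower bound).** *Suppose $d\ge\log(1/s)$. For every algorithm in Model 1, there is $f\in\mathcal F$ such that*

$$\mathcal E(f)\ge c\,(2^{-k}s)^{3/4}-Cs.$$

*The loss can be chosen to be $C^\infty$, with $\frac16I\preceq\nabla^2f\preceq\frac13I$ everywhere and $\|\nabla f\|_\infty\le1$ on $[-2,2]^d$.*

Appendix C contains the proof. We place $n$ thin slabs across the path of the gradient flow of a quadratic. Smoothness allows a slab of width $1/n$ to deflect the flow sideways by about $n^{-2}$. An algorithm that tracks the flow sees the slabs in order and cannot go back, so it must add up the deflections in one pass. When $n^{-2}$ is slightly below $\delta$, the accumulated error is of order $\sqrt n\cdot n^{-2}\asymp\delta^{3/4}$.

The difficulty is that an algorithm could neglect a few coordinates and give their memory to the others. We rule this out by interleaving slabs of many widths. Neglecting a coordinate for a long time then has a superlinear cost in variance.

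## 4 Reshuffled Routing: An Optimal Endpoint Algorithm

### 4.1 The Algorithm

Over a time interval of length $\sqrt\delta$, treating the gradient as constant changes the displacement by only $O(\delta)$. We therefore make the rounding errors cancel over epochs of that length.

Assume $\delta\ge s^2$. If more bits are available, use only $\lfloor\log_2(1/s)\rfloor$ of them. Set

$$h=\eta\lfloor s/\eta\rfloor\in(s/2,s],\qquad n=\lceil\sqrt\delta/h\rceil.$$

A *round* lasts $\lfloor s/\eta\rfloor$ steps, and the state changes only at its end. An *epoch* consists of $n$ rounds.

**Algorithm 1 (Reshuffled routing).** Start from $z_0=0\in\delta\mathbb Z^d$.

1. Independently for each epoch and coordinate, the tape specifies a uniform permutation $\pi$ of $\{0,\dots,n-1\}$ and independent uniform numbers $\alpha,\zeta_0,\dots,\zeta_{n-1}\in[0,1)$.
2. In round $p$, with $l=p\bmod n$, that coordinate of the dither $\xi_p$ is
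$$\Big(\alpha+\frac{\pi(l)+\zeta_l}{n}\Big)\bmod1.$$
3. Deploy $Q(z_p)$ during round $p$, and then update coordinatewise:
$$a_p=-\frac h\delta\nabla f(Q(z_p)),\qquad z_{p+1}=z_p+\delta\lfloor a_p+\xi_p\rfloor.$$

Each epoch divides the circle into $n$ equal arcs, called *strata*, and visits each once. Each coordinate of $z_p-Q(z_p)$ takes $2^k$ values, so the algorithm belongs to Model 1.

For $|a|\le1$, the integer $\lfloor a+\xi\rfloor$ equals $\operatorname{sign}(a)$ on a set of dithers of measure $|a|$ and is zero otherwise. With $k=0$ and independent dithers, step 3 would therefore be the uniform crossing law of Xu et al. (2026) at stepsize $h$.

### 4.2 Matching Tracking Bounds

**Theorem 4 (Tracking bound for reshuffled routing).** *Suppose $d\ge\log(1/s)$. For every $f\in\mathcal F$, Algorithm 1 satisfies*

$$\mathcal E(f)\le C\big(s+(2^{-k}s)^{3/4}\big).$$

Appendix D contains the proof. Sampling without replacement makes the updates conditionally biased, and the gradient can react to past dithers. We control this feedback with a maximal inequality for the density of the unused strata.

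**Corollary 5 (Number of shadow bits).** *Suppose $d\ge\log(1/s)$. Then*

$$s+\mathcal E_k^*\asymp s+(2^{-k}s)^{3/4}.$$

*There is an absolute constant $A_0$ such that, for every $A\ge A_0$, the least $k$ with $\mathcal E_k^*\le As$ is*

$$\max\Big\{0,\ \tfrac13\log_2(1/s)-\tfrac43\log_2A\Big\}+O(1).$$

*Proof.* The first claim combines Theorems 3 and 4. For large $A_0$, they also show that $\delta^{3/4}\le CAs$ is necessary and that $\delta^{3/4}\le cAs$ is sufficient. Solve for $k$. ∎

**Remark 1 (Finite codebooks).** Consider the symmetric $b$-bit codebook on $[-2,2]$, so that $s=2/(2^{b-1}-1)$, with $b\ge6$. Restrict $\mathcal F$ to losses with $\|\nabla f\|_\infty\le1$ on $[-2,2]^d$. Then the QAT shadow weight stays in $[-1,1]^d$. Algorithm 1 moves each coordinate by at most $s$ per round, for fewer than $2/s$ rounds. Neither method is ever clipped, and the losses of Theorem 3 belong to this class. Hence, for $d\ge\log(1/s)$, tracking $b$-bit QAT to within $A_0$ cells takes $b/3+O(1)$ shadow bits per weight.

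## 5 Conclusion and Limitations

In the setting of Section 2 with $d\ge\log(1/s)$, the optimal exponent for following QAT without shadow weights is $3/4$. Changing QAR's amplifier cannot improve on $1/2$, while correlating its random choices attains the optimum. Accuracy of a constant number of cells requires a number of shadow bits that grows like one third of the code width.

**Limitations.** These results concern trajectories compared at equal times. They do not say that an algorithm with less memory must end at a higher loss. We treat exact gradients, the plain gradient update and a horizon of one inverse smoothness constant. The constants are not optimized, so the bounds describe fine grids and give no numerical prediction at two bits. The third derivatives of the hard losses grow as $\delta\to0$, and more regular classes may allow a better exponent. Finally, Algorithm 1 rereads its random tape. An implementation would regenerate the tape from a seed, which we do not analyze.

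## Appendix A. Related Work

**Training without shadow weights.** Li et al. (2017) compare stochastic rounding with shadow-weight training through loss bounds and stationary distributions. Xu et al. (2026) bound the feasible gradient of QAR and show that their grid floor is tight. ECO (Nikdan et al., 2026) carries the rounding error in the momentum buffer, which Model 1 counts as auxiliary memory.

**Correlated rounding.** Our dithers form a Latin hypercube sample (McKay et al., 1979) with a random rotation (Cranley and Patterson, 1976). Suresh et al. (2022) use permuted strata to correlate quantizers across clients. Wu (2021) and Khilar (2026) correlate rounding over time, and Zhan et al. (2026) regenerate dithers from a seed. What Theorem 4 adds is the optimal rate when the rounded signal depends on the algorithm's own past errors.

**Streaming lower bounds.** Braverman et al. (2020, 2024) prove logarithmic memory lower bounds for approximating sums of random signs. Our lower bound uses an entropy inequality under Gaussian smoothing and sums it over prefixes of the stream. Both steps appear, for increments of equal variance, in Wu, Wang and Deng (2026, Lemma B.2 and the argument following it). We reprove them in the form needed here. The new ingredients are the multiscale variances, which make the resulting sum converge, and the embedding of the stream in a single strongly convex loss.

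**Randomized integration.** Independent bumps are a classical device for integration lower bounds (Bakhvalov, 1959). For $k=0$, our error of $(1/s)^{1/4}$ cells parallels the fourth-root law of planar discrepancy theory (Beck, 1987).

## Appendix B. Proofs of the Baseline Bounds

**Proof of Lemma 1.** Since $\|\dot X\|\le1+\|X\|$, we have $\|\dot X(r)\|\le e^r$. Hence $X$ and $\dot X=-\nabla f(X)$ are $e^4$-Lipschitz on $[0,4]$. The error $\epsilon_t=\|x_t-X(\eta t)\|$ therefore satisfies

$$\epsilon_{t+1}\le(1+\eta)\epsilon_t+\eta s/2+C\eta^2.$$

Iterating gives $\epsilon_t\le Cs$ for $t\le T$. Rounding adds at most $s/2$. ∎

**Proof of Proposition 2.** The route is constant, so $q_{T,i}/s$ is binomial with parameters $T$ and some $p_i$. The target $Q(x_T)_i$ is within $s/2$ of $\eta T/2$, and $\eta T\ge0.9$.

If $|p_i-\eta/(2s)|\ge\eta/(4s)$, the bias is at least $\eta T/4-s/2\ge0.175\ge\sqrt s/5$. Otherwise $\eta/(4s)\le p_i\le3/4$, and the variance is $s^2Tp_i(1-p_i)\ge s\eta T/16\ge s/25$. Average the mean squared errors over $i$. ∎

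## Appendix C. Proof of the Lower Bound

In this appendix, $n$ is a power of two exceeding a sufficiently large absolute constant, and $d\ge\log n$. Write

$$\tau(x)=\langle x,\mathbf 1\rangle,\qquad\Pi x=x-\tau(x)\mathbf 1,\qquad\theta(r)=1-e^{-r/4}.$$

### C.1 A family of strongly convex losses

For $1\le j\le n$, let $2^{\nu(j)}$ be the largest power of two dividing $j$. Define slab widths and boundaries by

$$\ell_j=\frac{2^{\nu(j)/3}}{20n},\qquad\tau_j=\sum_{i\le j}\ell_i,\qquad\tau_0=0.$$

At most $n2^{-\nu}$ indices have $\nu(j)=\nu$. Hence $\tau_n\le1/(20(1-2^{-2/3}))<0.15$. Also $1/(20n)\le\ell_j\le n^{-2/3}$.

Fix a smooth $\psi\ge0$ with integral one and support in $[1/4,3/4]$, and put $\psi_j(\tau)=\psi((\tau-\tau_{j-1})/\ell_j)$. Fix a smooth, compactly supported $\chi$ with $\chi(u)=u$ for $|u|\le1$. Given vectors satisfying

$$v_j\perp\mathbf 1,\qquad\|v_j\|\le5,\qquad\|v_j\|_\infty\le\sqrt n,\tag{2}$$

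define

$$f(x)=d\Big[\frac18\|x-\mathbf 1\|^2-\beta\sum_{j=1}^n\ell_j^2\,\psi_j(\tau(x))\,\chi\Big(\frac{\langle v_j,x\rangle}{\ell_j}\Big)\Big].\tag{3}$$

The summands have disjoint supports. In slab $j$, with the arguments of $\psi$ and $\chi$ suppressed,

$$\nabla f=\tfrac14(x-\mathbf 1)-\beta\ell_j(\psi'\chi\,\mathbf 1+\psi\chi'\,v_j),$$

$$\nabla^2f=\tfrac14I-\tfrac\beta d\big[\psi''\chi\,\mathbf 1\mathbf 1^\top+\psi'\chi'(\mathbf 1v_j^\top+v_j\mathbf 1^\top)+\psi\chi''\,v_jv_j^\top\big].$$

By (2), the gradient perturbation has $\ell_\infty$ norm at most $C\beta$, and the Hessian perturbation has operator norm at most $C\beta$. Fix a small absolute $\beta>0$. Then $f\in\mathcal F$, and $f$ has the regularity properties listed in Theorem 3.

Define the deflection sizes

$$\sigma_j=4\beta\ell_j\int\frac{\psi_j(\tau)}{(1-\tau)^2}\,d\tau\asymp\frac{2^{2\nu(j)/3}}{n^2},\qquad\rho^2=\sum_{j=1}^n\sigma_j^2.$$

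Grouping the indices by $\nu(j)$ gives

$$\sum_j\sigma_j\le C/n,\qquad\rho\asymp\sigma_{n/2}\asymp n^{-4/3}.\tag{4}$$

Any $u\ge1$ consecutive indices include one with $2^{\nu(i)}>u/2$. Thus, for $0\le j\le J\le n$,

$$n^{-4}+\sum_{j<i\le J}\sigma_i^2\ge cn^{-4}(1+J-j)^{4/3}.\tag{5}$$

**Lemma 6 (The flow adds the deflections).** *Suppose that $V_j=\sum_{i\le j}\sigma_iv_i$ satisfies $\|V_j\|\le6\rho$ for all $j$. Then, for an absolute constant $C_0$, the gradient flow of (3) satisfies*

$$\|X(r)-\theta(r)\mathbf 1\|\le C_0\rho\quad(0\le r\le1),$$

$$\|e^{r/4}\Pi X(r)-V_n\|\le Cn^{-2}\quad(0.9\le r\le1).$$

*Proof.* Put $\tau=\tau(X)$ and $y=\Pi X$. Let $[0,r^*]$ be the largest initial subinterval of $[0,1]$ on which $\|y\|\le7\rho$. On this interval, $|\langle v_j,X\rangle|\le35\rho\le\ell_j$, so $\chi$ acts as the identity. Therefore

$$\dot\tau=\tfrac14(1-\tau)+O(\rho),\qquad\dot y=-\tfrac14y+\beta\sum_j\ell_j\psi_j(\tau)v_j.$$

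The first equation gives $|\tau-\theta|\le C\rho$. Since $\theta\le1/4$, it follows that

$$\dot\tau=\tfrac14(1-\tau)(1+O(\rho))>0,\qquad e^{r/4}=\frac{1+O(\rho)}{1-\tau}.$$

The second equation becomes

$$\frac{d}{dr}(e^{r/4}y)=(1+O(\rho))\sum_j\frac{4\beta\ell_j\psi_j(\tau)}{(1-\tau)^2}\,\dot\tau\,v_j.$$

Without the factor $1+O(\rho)$, the integral of the right side traces the polygonal path through $0,V_1,\dots,V_n$. That factor changes the integral by at most $C\rho\sum_j\sigma_j\le C\rho/n$. Hence $\|y\|\le6\rho+C\rho/n<7\rho$, which forces $r^*=1$ and proves the first claim.

For $r\ge0.9$, we have $\theta(r)>0.2$, so $\tau>\tau_n$ and the path has reached $V_n$. The second claim follows because $\rho/n\le Cn^{-2}$. ∎

### C.2 The memory needed to add the deflections

Let $G_1,\dots,G_n$ be independent standard Gaussian vectors in the Euclidean hyperplane $\mathbf 1^\perp$. Put $S_j=\sum_{i\le j}\sigma_iG_i$.

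**Lemma 7 (Multiscale streaming bound).** *Suppose that $Z_0$ is constant and that each $Z_j$ is a function of $(Z_{j-1},G_j)$ taking at most $e^H$ values. Then every estimator $\widehat S=\widehat S(Z_n)$ satisfies*

$$\frac Hd\ge\log(\rho n^2)-C-Cn^3\,\mathbb E\|\widehat S-S_n\|^2.$$

*Proof.* Define

$$\mu_j=\mathbb E[S_j\mid Z_j],\qquad Y_j=\mu_{j-1}+\sigma_jG_j,\qquad\Delta_j=\mathbb E\|Y_j-\mu_j\|^2.$$

By independence, $Y_j=\mathbb E[S_j\mid Z_{j-1},G_j]$, so $\mu_j=\mathbb E[Y_j\mid Z_j]$. The two terms in $S_j-\mu_j=(S_{j-1}-\mu_{j-1})+(Y_j-\mu_j)$ are orthogonal. Thus

$$\sum_{j=1}^n\Delta_j=\mathbb E\|S_n-\mu_n\|^2\le\mathbb E\|\widehat S-S_n\|^2.\tag{6}$$

The next step is the smoothing inequality of Wu, Wang and Deng (2026). Fix $J\le n$ and let $\lambda_j=n^{-4}+\sum_{j<i\le J}\sigma_i^2$. Let $G$ be another independent standard Gaussian in $\mathbf 1^\perp$, and let $\operatorname{Ent}$ denote differential entropy on that hyperplane.

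For $1\le j\le J$, write the density of $\mu_j+\sqrt{\lambda_j}G$ as $e^{-\Psi}$. It is a finite Gaussian mixture, so $\|x\|_2^2/(2\lambda_j)-\Psi(x)$ is a log-sum-exp of affine functions and is convex. Hence $\nabla^2\Psi\preceq I/\lambda_j$. Gibbs' inequality and Taylor's theorem give

$$\operatorname{Ent}(Y_j+\sqrt{\lambda_j}G)\le\mathbb E\Psi(Y_j+\sqrt{\lambda_j}G)\le\operatorname{Ent}(\mu_j+\sqrt{\lambda_j}G)+\frac{d\Delta_j}{2\lambda_j}.$$

The linear Taylor term vanishes because $\mathbb E[Y_j-\mu_j\mid Z_j,G]=0$.

The vector $Y_j+\sqrt{\lambda_j}G$ has the same law as $\mu_{j-1}+\sqrt{\lambda_{j-1}}G$, so these inequalities telescope. Moreover, $\mu_0=0$ and $\operatorname{Ent}(\mu_J+\sqrt{\lambda_J}G)\le H+\operatorname{Ent}(\sqrt{\lambda_J}G)$. We obtain

$$H\ge\frac{d-1}2\log\frac{\lambda_0}{\lambda_J}-\frac d2\sum_{j=1}^J\frac{\Delta_j}{\lambda_j}.\tag{7}$$

Now average (7) over $n/2<J\le n$. For these indices, (4) gives $\lambda_0/\lambda_J\ge c\rho^2n^4$. By (5), the average of the last sum is at most

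$$\frac2n\cdot Cn^4\sum_{j=1}^n\Delta_j\sum_{u\ge1}u^{-4/3}\le Cn^3\sum_{j=1}^n\Delta_j.$$

Divide by $d$, apply (6), and use $\log(\rho n^2)/d\le C$. ∎

### C.3 Proof of Theorem 3

**Parameters.** Let $\Lambda\ge1$ be an absolute constant, fixed at the end. No constant up to and including (10) depends on it.

We may assume $s\le c_0\delta^{3/4}$, for a small $c_0$ depending only on $\Lambda$. Otherwise the asserted bound is nonpositive once its constant $C$ is large enough. Since $\delta\le s$, we then have $\delta\le c_0^4$. Choose a power of two $n$ with

$$\Lambda\le n^2\delta<4\Lambda.$$

For small $c_0$, the number $n$ is as large as required and $s\le n^{-3/2}$. In particular, $d\ge\log n$ and $s\le\rho$.

**A random loss.** Let $G_j'$ be $G_j$ with each coordinate clipped to $[-\sqrt n/2,\sqrt n/2]$. Set $v_j=\Pi G_j'$ if $\|G_j\|\le5$, and $v_j=0$ otherwise. Then (2) always holds. Let $f$ be given by (3), and let $\mathcal G$ be the event that, for all $j$,

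$$\|G_j\|\le5,\qquad\|S_j\|\le5\rho,\qquad\|G_j-G_j'\|\le1/n.$$

A chi-squared variable with $d-1$ degrees of freedom exceeds $25d$ with probability at most $2^{d/2}e^{-25d/4}\le n^{-5}$. Also $\mathbb E\|G_j-G_j'\|^2\le Ce^{-n/8}$. Therefore

$$\Pr(\mathcal G^c)\le2n^{-4}+Cn^3e^{-n/8}\le n^{-2}.$$

On $\mathcal G$, (4) gives $\|V_j-S_j\|\le Cn^{-2}\le\rho$, so Lemma 6 applies.

**Reduction to one pass.** Fix the tape $\omega$, so that expectations are over the $G_j$. Put

$$W=\max_{t\le T}\|q_t-X(\eta t)\|,\qquad R=(C_0+1)\rho.$$

Consider a stopped copy of the algorithm, which enters an absorbing state as soon as $\|q_t-\theta(\eta t)\mathbf 1\|>R$. For $0\le j<n$, let $t_j$ be the first step with $\theta(\eta t_j)\ge\tau_j$, and put $t_n=T$. These times are deterministic and at most $T$. Let $Z_j$ be the state of the stopped copy at step $t_j$.

Suppose that the copy is running at a step $t_{j-1}\le t<t_j$. Then $\tau(q_t)\ge\tau_{j-1}-R$ and, if $j<n$, also $\tau(q_t)\le\tau_j+R$. Since $R<1/(80n)\le\min_i\ell_i/4$, every summand of (3) other than the $j$th vanishes near $q_t$. Hence $Z_j$ is a function of $(Z_{j-1},G_j)$.

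**Counting states.** Place a cube of side $s$ at each endpoint within distance $R$ of a given point. These cubes have disjoint interiors and lie in a Euclidean ball of radius $\sqrt d(R+s/2)$. That ball has volume at most $(\sqrt{2\pi e}\,(R+s/2))^d$, so there are at most $(C\rho/s)^d$ such endpoints. Including the shadow bits and the absorbing state, each $Z_j$ takes at most $e^H$ values, where

$$H=d\log(C\rho/\delta).\tag{8}$$

**Estimating the sum.** Let $\widehat S=e^{\eta T/4}\Pi q_T$ if the copy is running at step $T$, and $\widehat S=0$ otherwise. Always $\|\widehat S\|\le2R$. There are three cases.

- On $\mathcal G\cap\{W\le\rho\}$, Lemma 6 shows that the copy never stops and that $\|\widehat S-S_n\|\le2W+Cn^{-2}$.
- On $\mathcal G\cap\{W>\rho\}$, we have $\|\widehat S-S_n\|\le2R+5\rho\le CW$.
- By Cauchy–Schwarz and $\mathbb E\|S_n\|^4\le C\rho^4$, the event $\mathcal G^c$ contributes at most $C\rho^2/n\le Cn^{-3}$ to the mean squared error.

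Consequently,

$$\mathbb E\|\widehat S-S_n\|^2\le C\,\mathbb EW^2+Cn^{-3}.\tag{9}$$

**Conclusion.** Insert (8) and (9) into Lemma 7. The terms $\log\rho$ cancel, leaving

$$\log(n^2\delta)\le C_1+C_1n^3\,\mathbb EW^2\tag{10}$$

for an absolute constant $C_1$. Taking $\Lambda=e^{C_1+1}$ gives $\mathbb EW^2\ge1/(C_1n^3)\ge c\delta^{3/2}$.

This holds for every tape. Averaging over tapes, some fixed loss of the form (3) has $\mathbb E_\omega W^2\ge c\delta^{3/2}$. By Lemma 1, it satisfies $\mathcal E(f)\ge c\delta^{3/4}-Cs$. ∎

## Appendix D. Reshuffled-Routing Guarantees

We use two classical results.

- **Sampling without replacement** (Hoeffding, 1963). A centered hypergeometric variable $Y$ with at most $n$ draws satisfies $\Pr(|Y|>y)\le2e^{-2y^2/n}$. Integrating gives $\mathbb Ee^{Y^2/n}\le3$.
- **The maximal inequality** (Hardy and Littlewood, 1930). For a 1-periodic $\phi\ge0$, let $\mathcal M\phi(x)$ be the supremum of its averages over intervals containing $x$. Then $\int_0^1(\mathcal M\phi)^2\le C\int_0^1\phi^2$.

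It suffices to treat $s^2\le\delta\le s$, since capping the number of bits gives a resolution below $2s^2$, whose $3/4$ power is $O(s)$. Let $h,n$ be as in Section 4.1. We analyze $B=\lceil\delta^{-1/2}\rceil$ epochs, comprising $N=nB$ rounds. The definitions give

$$\sqrt\delta\le nh\le2\sqrt\delta,\qquad n\le4B,\qquad1\le Nh\le4,\qquad N\le8/s.\tag{11}$$

Define the deterministic reference increments $\bar a_p=(X(h(p+1))-X(hp))/\delta$. Lemma 1 and Assumption 1 imply

$$\|\bar a_{p+1}-\bar a_p\|\le\frac{Ch^2}\delta,\qquad\|a_p-\bar a_p\|\le\frac h\delta\big(\|z_p-X(hp)\|+Cs\big).\tag{12}$$

### D.1 Rounding a fixed signal

**Lemma 8 (Cancellation within epochs).** *The vectors $F_P=\sum_{p<P}(\lfloor\bar a_p+\xi_p\rfloor-\bar a_p)$ satisfy $\mathbb E\max_{P\le N}\|F_P\|^2\le CB$.*

*Proof.* First fix one coordinate, one epoch and a constant $a$. There is an arc $I$ with $\lfloor a+\xi\rfloor-a=\mathbf 1\{\xi\in I\}-|I|$. Condition on the rotation. At most two strata are partly covered by $I$, and the number of fully covered strata among the first $l$ draws is hypergeometric. Hence the sum of the first $l$ rounding errors is within $2$ of a centered hypergeometric variable, which is zero when $l=n$.

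Let $a_j^-$ and $a_j^+$ be the coordinatewise minimum and maximum of $\bar a_p$ over epoch $j$. Put $\kappa_j=n(a_j^+-a_j^-)$. Each coordinate's range is at most its total variation, so (11) and (12) give $\|\kappa_j\|\le Cn^2h^2/\delta\le C$. Since the floor is monotone, we have coordinatewise

$$|F_{jn+l}-F_{jn}|\le2+\kappa_j+|Y_{j,l}^+|+|Y_{j,l}^-|,$$

where $Y^\pm_{j,l}$ are the vectors of hypergeometric variables associated with $a_j^\pm$.

Each dither is marginally uniform. The increments over complete epochs are therefore centered, independent and of norm at most $C$. Doob's inequality gives $\mathbb E\max_{j\le B}\|F_{jn}\|^2\le CB$.

Independence across coordinates gives $\mathbb E\exp(d\|Y^\pm_{j,l}\|^2/n)\le3^d$. Bounding a maximum of exponentials by their sum and applying Jensen's inequality,

$$\mathbb E\max_{j,l,\pm}\|Y^\pm_{j,l}\|^2\le n\Big(\log3+\frac{\log(2N)}d\Big)\le CB.$$

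The last step uses (11) and $d\ge\log(1/s)$. Combining the two estimates proves the lemma. ∎

### D.2 Controlling the feedback

Set $w_p=\sqrt{n/(n-l)}$, where $l=p\bmod n$. Then $w_p\ge1$, and over each epoch

$$\sum_pw_p\le2n,\qquad\sum_pw_p^3\le3n^{3/2}.\tag{13}$$

Define coordinatewise

$$e_p=|a_p-\bar a_p|,\qquad D_p=\big|\lfloor a_p+\xi_p\rfloor-\lfloor\bar a_p+\xi_p\rfloor\big|.$$

**Lemma 9 (Stability under adaptive signals).** *For every coordinate $i$ and every $P\le N$,*

$$\mathbb E\Big(\sum_{p<P}D_{p,i}\Big)^2\le C+CN\sum_{p<P}w_p\,\mathbb Ee_{p,i}^2.$$

*Proof.* Suppress the index $i$. Let $\mathcal H_p$ be generated by all rotations and by all dithers before round $p$, in every coordinate. Then $a_p$ is $\mathcal H_p$-measurable. Given $\mathcal H_p$, the dither $\xi_p$ is uniform on the unused strata. Its density $\phi_p$, extended periodically, takes only the values $0$ and $w_p^2$, so $\int_0^1\phi_p^2=w_p^2$.

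The variable $D_p$ counts the integer translates of $\xi_p$ lying between $-a_p$ and $-\bar a_p$. With $M_p=\mathcal M\phi_p(-\bar a_p)$, this gives

$$c_p:=\mathbb E[D_p\mid\mathcal H_p]=\Big|\int_{-\bar a_p}^{-a_p}\phi_p\Big|\le M_pe_p.\tag{14}$$

The uniform rotation makes the law of $\phi_p$ translation invariant, and $\bar a_p$ is deterministic. The maximal inequality therefore yields

$$\mathbb EM_p^2=\mathbb E\int_0^1(\mathcal M\phi_p)^2\le Cw_p^2.$$

Also $M_p\le w_p^2$ always.

Let $\Omega_j=\frac1n\sum_pM_p^2/w_p$, with the sum over epoch $j$. This variable depends only on that epoch's rotation and permutation, so the $\Omega_j$ are independent. By (11) and (13), they satisfy $\mathbb E\Omega_j\le C$ and $0\le\Omega_j\le6\sqrt B$. Using $e^u\le1+2u$ on $[0,1]$, we get

$$\mathbb E\exp\Big(\frac{\sum_j\Omega_j}{6\sqrt B}\Big)\le e^{C\sqrt B}.$$

By Markov's inequality, $\sum_{p<N}M_p^2/w_p=n\sum_j\Omega_j\le CN$ outside an event of probability at most $e^{-\sqrt B}$.

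Outside that event, (14) and Cauchy–Schwarz give $(\sum_{p<P}c_p)^2\le CN\sum_{p<P}w_pe_p^2$. On that event, the bound $c_p\le e_p+1$ gives $(\sum_{p<P}c_p)^2\le2N\sum_{p<P}e_p^2+2N^2$. Since $N^2e^{-\sqrt B}\le16B^4e^{-\sqrt B}\le C$,

$$\mathbb E\Big(\sum_{p<P}c_p\Big)^2\le C+CN\sum_{p<P}w_p\,\mathbb Ee_p^2.$$

Finally, $D_p\in\{\lfloor e_p\rfloor,\lceil e_p\rceil\}$, so its conditional variance is at most $c_p$. Orthogonality of the martingale differences $D_p-c_p$ gives

$$\mathbb E\Big(\sum_{p<P}D_p\Big)^2\le2\,\mathbb E\Big(\sum_{p<P}c_p\Big)^2+2\,\mathbb E\sum_{p<P}c_p\le3\,\mathbb E\Big(\sum_{p<P}c_p\Big)^2+1.\qquad∎$$

### D.3 Proof of Theorem 4

Let $\Gamma_P=\mathbb E\max_{p\le P}\|z_p-X(hp)\|^2$. For $p\le P$, the update rule gives coordinatewise

$$|z_p-X(hp)|\le\delta|F_p|+\delta\sum_{p'<P}D_{p'}.$$

Lemmas 8 and 9, together with (12), imply

$$\Gamma_P\le C\delta^2B+CNh^2\sum_{p<P}w_p(\Gamma_p+s^2).$$

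Here $\delta^2B\le2\delta^{3/2}$. By (11) and (13), $Nh^2\sum_{p<N}w_p\le2(Nh)^2\le32$. The discrete Grönwall inequality now gives

$$\Gamma_N\le C(\delta^{3/2}+s^2).$$

At step $t\le T$, the algorithm deploys $Q(z_p)$ with $p=\lfloor\eta t/h\rfloor\le N$, and $|\eta t-hp|\le s$. Lemma 1 therefore yields

$$\|q_t-Q(x_t)\|\le\|z_p-X(hp)\|+Cs.$$

Hence $\mathcal E(f)\le\sqrt{\Gamma_N}+Cs\le C(\delta^{3/4}+s)$. ∎
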